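# A Short Proof of Convergence for Random-Subspace Frank–Wolfe over Strongly Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random-subspace Frank–Wolfe (RSFW) minimizes each linear model over a random $d$-dimensional affine section of a feasible set in $\mathbb R^n$. Poirion, Pokutta and Takeda showed that on smooth strongly convex sets such a section keeps, on average, an explicit share of the Frank–Wolfe gap, and they deduced an $O(1/k)$ rate. We give a one-page proof of their theorem. Intersecting the random subspace with a suitable hyperplane produces an explicit feasible point whose progress is a squared projection length, so its mean follows from symmetry. The resulting dimension factor $(d-1)/(n-1)$ improves on theirs and is optimal. The same inequality gives their almost-sure, short-step and finite-sum guarantees.

## 1 Introduction

The problem studied in this note is
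$$\min_{x\in C} f(x),\qquad C\subset\mathbb R^n,$$
where $f$ is smooth and convex and $C$ is a strongly convex body without corners. Section 2 makes these conditions precise.

**Random-subspace Frank–Wolfe.** Each step of the Frank–Wolfe (FW) method [3, 5] minimizes a linear function over $C$, which can be expensive. The RSFW method of Poirion, Pokutta and Takeda [10] minimizes it only over $C\cap(x+U)$, where $x$ is the iterate and $U$ is a uniformly random $d$-dimensional subspace. Their main result is an approximate-oracle inequality for this step, together with the open-loop rate it implies [10, Proposition 3 and Theorem 1].

**Relation to prior work.** The only earlier proof we know is the one in [10]. It solves the section problem exactly on a ball, which leads to a ratio $\Gamma$ containing the product of two correlated norms. The mean of $\Gamma$ is estimated through a three-variable decomposition of a random Gram matrix and a long moment computation. Interior iterates require a second ratio and two case analyses. The path-wise and short-step results also use Johnson–Lindenstrauss estimates in two angular regimes. Our proof needs none of these steps.

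We keep from [10] the idea of playing an inner tangent ball against the quadratic support inequality of a strongly convex set. That inequality is classical [4, 6, 13]. The passage from an approximate oracle to an $O(1/k)$ rate is standard [5, 7, 8]. Testing a random subspace on the projection of a good direction is familiar from unconstrained methods such as Random Pursuit [12]. Our contribution is the construction that makes such a projection feasible.

**Geometric challenge and insight.** At a boundary point, the projection of a feasible direction onto $U$ may point out of $C$. Consider a ball, however, and the chord joining a boundary point to the FW vertex. Some hyperplane through this chord cuts the ball in an $(n-1)$-dimensional ball that has the chord as a *diameter*. By Thales' theorem, projecting the chord onto any subspace of that hyperplane gives another chord. Feasibility therefore costs exactly one dimension, and $d/n$ becomes $(d-1)/(n-1)$. A homothety centered at the FW vertex of $C$ carries the construction to interior points.

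**Contributions.**

(1) **A short proof.** One deterministic inequality, valid for all subspaces and all points of $C$, gives the main theorem of [10] after averaging.

(2) **Better constants.** The geometric factor $\min\{2\beta_C r,\,r/D\}$ of [10] improves to $2\beta_C r$, in the notation below. We also determine the best dimension factor exactly.

(3) **Further guarantees.** The path-wise, short-step and stochastic theorems follow from the same inequality, with explicit constants.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $B(x,r)$ is a closed ball, and $\Pi_W$ is the orthogonal projector onto a linear subspace $W$. Hyperplanes below pass through the origin. We take $n\ge2$ and $1\le d\le n$, and set
$$D:=\operatorname{diam}C,\qquad m:=\frac{d-1}{n-1}.$$

## 2 Problem setup and algorithm

The following two assumptions are in force throughout.

**Assumption 1 (Feasible set).** The set $C$ is nonempty, compact and convex, and there are $\beta_C,r>0$ such that:

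(a) for all $x,y\in C$ and $\lambda\in[0,1]$, the set $C$ contains $B\big(\lambda x+(1-\lambda)y,\ \beta_C\lambda(1-\lambda)\|x-y\|^2\big)$;

(b) for each $p\in\partial C$ there is a unit vector $\mu$ with $B(p+r\mu,r)\subset C$.

In [10] the boundary is assumed to be $\mathcal C^2$. This implies (b) by Blaschke's rolling theorem: a convex body with $\mathcal C^2$ boundary and principal curvatures at most $1/r$ contains a tangent ball of radius $r$ at every boundary point [1; 11, Section 3.2]. The constant $R_{\min}$ of [10] is by definition an admissible value of $r$. We put
$$\kappa:=2\beta_C r,$$
and check in Appendix A.1 that $\kappa\le1$.

**Assumption 2 (Objective).** The function $f$ is convex and differentiable on $C$, with $L$-Lipschitz gradient. Its minimum over $C$ is $f^*=f(x^*)$.

For $x\in C$, $g\in\mathbb R^n$ and a subspace $U$, the section gap and the full gap are
$$\Delta_U(x;g):=\max_{y\in C\cap(x+U)}\langle g,x-y\rangle,\qquad \Delta(x;g):=\max_{y\in C}\langle g,x-y\rangle .$$
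They satisfy $0\le\Delta_U\le\Delta$.

> **Algorithm 1 (RSFW [10]).** Start from $x_0\in C$. For $k=0,1,2,\dots$:
> 1. Draw a uniform $d$-dimensional subspace $U_k$, independently of the past.
> 2. With $g_k:=\nabla f(x_k)$, let $s_k$ minimize $\langle g_k,\cdot\rangle$ over $C\cap(x_k+U_k)$.
> 3. Move to $x_{k+1}:=x_k+\alpha_k(s_k-x_k)$, where $\alpha_k\in[0,1]$.

Write $h_k:=f(x_k)-f^*$ and $G_k:=\langle g_k,x_k-s_k\rangle=\Delta_{U_k}(x_k;g_k)$. Let $\mathbb E_k$ denote expectation given everything before iteration $k$. Convexity and smoothness of $f$ give
$$h_k\le\Delta(x_k;g_k),\qquad h_{k+1}\le h_k-\alpha_kG_k+\tfrac L2\alpha_k^2\|s_k-x_k\|^2. \tag{1}$$

## 3 Random-subspace efficiency

All of our rates come from the next statement, which involves no randomness.

**Proposition 1 (Hyperplane comparison).** *For every $x\in C$ and $g\in\mathbb R^n$ there are a hyperplane $H$ and a unit vector $e\in H$ such that every subspace $U$ satisfies*
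$$\Delta_U(x;g)\ \ge\ \kappa\,\|\Pi_{U\cap H}\,e\|^2\,\Delta(x;g). \tag{2}$$

Since $H$ and $e$ do not depend on $U$, the right-hand side is easy to average.

**Proposition 2 (Approximate oracle).** *If $U$ is a uniform $d$-dimensional subspace, then for every $x\in C$ and $g\in\mathbb R^n$,*
$$\mathbb E\,\Delta_U(x;g)\ \ge\ \kappa m\,\Delta(x;g). \tag{3}$$

**Comparison of constants.** In [10], inequality (3) is proved with $\kappa m$ replaced by
$$\beta_0^{\rm unif}=\min\{\kappa,\,r/D\}\;c_{n,d}.$$
Here $c_{n,d}$ may be any lower bound, uniform over unit vectors $u\ne v$, on the mean of
$$\Gamma(U;u,v):=\frac{\|\Pi_Uu\|\,\|\Pi_Uv\|-\langle\Pi_Uu,\Pi_Uv\rangle}{1-\langle u,v\rangle}.$$
The explicit choices given there are $\frac dn-\frac{4(n-d)}{n(n-1)}$ and $m/96$. Both are at most $m=\frac dn-\frac{n-d}{n(n-1)}$. The next result is not needed for convergence. It shows that *every* admissible $c_{n,d}$ gives $\beta_0^{\rm unif}\le\kappa m$.

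**Proposition 3 (Sharpness).** *We have $\inf_{u\ne v}\mathbb E\,\Gamma(U;u,v)=m$. Moreover, the constant in (3) cannot be increased when $C$ is a unit ball, with $r=1$ and $\beta_C=1/2$.*

## 4 Convergence guarantees

### 4.1 Open-loop convergence

**Theorem 1 (Rate in expectation).** *Let $0<\beta_0\le\kappa m$ and $\alpha_k=2/(\beta_0k+2)$. For every $k\ge0$,*
$$\mathbb E[f(x_k)-f^*]\le\frac{M}{k+2/\beta_0},\qquad M:=\max\left\{\frac{2h_0}{\beta_0},\ \frac{2LD^2}{\beta_0^2}\right\}.$$

The choice $\beta_0=\beta_0^{\rm unif}$ is exactly Theorem 1 of [10].

**Theorem 2 (Path-wise rate).** *In the setting of Theorem 1, let $\eta\in(0,1)$. With probability at least $1-\eta$,*
$$h_k\le\frac{9\exp(6)\,M\,\eta^{-2}}{k+2/\beta_0}\qquad\text{for all }k\ge0.$$
*Consequently $\sup_k\,(k+2/\beta_0)h_k$ is almost surely finite.*

### 4.2 Short-step convergence

The short step is $\alpha_k=\min\{1,\ G_k/(L\|s_k-x_k\|^2)\}$, taken to be $0$ when $s_k=x_k$.

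**Theorem 3 (Linear rate).** *Suppose that $d\ge4$ and $c_0:=\inf_C\|\nabla f\|>0$, and let*
$$\varrho:=\frac23\,\kappa m\,\min\left\{\frac12,\ \frac{\beta_Cc_0}{8L}\sqrt{\frac dn}\right\}.$$
*With short steps, $\mathbb E h_k\le(1-\varrho)^kh_0$. For each $\eta\in(0,1)$, with probability at least $1-\eta$ we have $h_k\le(1-\varrho)^kh_0/\eta$ for all $k$. For each $\theta\in(0,\varrho)$, almost surely $h_k/(1-\theta)^k\to0$.*

Theorems 2 and 3 imply Theorems 2–4 and Corollaries 1–2 of [10]. In particular, the hypotheses there already force $d\ge4$; see Appendix B.2.

### 4.3 Finite-sum stochastic extension

Let $f=\frac1N\sum_if_i$ and $\sigma^2:=\sup_{x\in C}\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2$. In step 2 of Algorithm 1, replace $g_k$ by the mean $\widehat g_k$ of $b_k$ component gradients. Their indices are sampled uniformly, independently of each other, of the past and of $U_k$.

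**Theorem 4 (Growing batches).** *Take $\beta_0$ and $\alpha_k$ as in Theorem 1, and $b_k=\lceil(k+2/\beta_0)^2/A\rceil$ with $A>0$. Then the bound of Theorem 1 holds with $M+2D\sigma\sqrt A/\beta_0$ in place of $M$.*

## 5 Conclusion and limitations

The analysis of RSFW does not require solving the section problem. One feasible point, found inside one hyperplane, gives the convergence theorems, and on a ball it already attains the best uniform constant.

**Limitations.** We do not revisit the compressed-Hessian estimates of [10, Section 5], which are independent of the convergence theorems. The numerical constant in Theorem 2 is not optimized and can exceed the one produced by the proof in [10]. Optimality is claimed for the dimension factor only, not for the dependence on $\kappa$.

---

**Appendix roadmap.** Appendix A is the entire proof of the main theorem. Appendix B proves sharpness and matches our constants with those of [10]. Appendix C treats the remaining guarantees.

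## A From one hyperplane to expected descent

### A.1 Scaling inequality

We include the proof of the following classical fact (compare [6, Lemma 2.1]).

**Lemma 1.** *Let $W$ be a subspace, and let $p\in C$ minimize $\langle v,\cdot\rangle$ over $C\cap(p+W)$. Then every $y\in C\cap(p+W)$ satisfies*
$$\langle v,y-p\rangle\ge\beta_C\,\|\Pi_Wv\|\,\|y-p\|^2 .$$

*Proof.* We may assume $\Pi_Wv\ne0$. For $\lambda\in(0,1)$, Assumption 1(a) places the point
$$p+\lambda(y-p)-\beta_C\lambda(1-\lambda)\|y-p\|^2\,\frac{\Pi_Wv}{\|\Pi_Wv\|}$$
in $C\cap(p+W)$. Minimality of $p$ gives $\langle v,y-p\rangle\ge(1-\lambda)\beta_C\|\Pi_Wv\|\,\|y-p\|^2$. Let $\lambda\downarrow0$. ∎

Let $p$ and $\mu$ be as in Assumption 1(b). A supporting halfspace of $C$ at $p$ also supports the inner ball at $p$, so its inward normal is $\mu$. Thus $p$ minimizes $\langle\mu,\cdot\rangle$ over $C$, and Lemma 1 with $W=\mathbb R^n$ gives
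$$\langle\mu,y-p\rangle\ge\beta_C\|y-p\|^2\qquad\text{for all }y\in C. \tag{4}$$
Taking $y=p+2r\mu$ shows that $\kappa\le1$.

### A.2 Proof of Proposition 1

**Proof idea.** Both gaps are measured by $w=\mu-g$, the difference between a unit inward normal and the normalized gradient. The full gap is at most a multiple of $\|w\|^2$. Each projection $q$ of $w$ within $(\mu+g)^\perp$ yields a feasible step whose progress is a multiple of $\|q\|^2$.

*Proof.* We may assume $\Delta(x;g)>0$ and, by homogeneity, $\|g\|=1$. Let $s$ minimize $\langle g,\cdot\rangle$ over $C$, so that $s\neq x$. Let $p\in\partial C$ be the last point of $C$ on the ray from $s$ through $x$. Then
$$x=(1-t)s+tp\qquad\text{for some }t\in(0,1].$$
Take $\mu$ from Assumption 1(b) at $p$, and put $w:=\mu-g$.

**Step 1: the full gap.** By (4) and Cauchy–Schwarz,
$$\Delta(x;g)=t\,\langle w-\mu,\,s-p\rangle\le t\big(\|w\|\,\|s-p\|-\beta_C\|s-p\|^2\big)\le\frac{t\,\|w\|^2}{4\beta_C}. \tag{5}$$
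In particular $w\ne0$. Set $e:=w/\|w\|$.

**Step 2: the section gap.** Let $H:=(\mu+g)^\perp$, which contains $w$ because $\|\mu\|=\|g\|$. If $\mu+g=0$, let $H$ instead be any hyperplane containing $w$. Given $U$, put $q:=\Pi_{U\cap H}\,w$. Then
$$\langle\mu+g,q\rangle=0\qquad\text{and}\qquad\langle\mu-g,q\rangle=\|q\|^2,$$
and hence
$$\langle\mu,q\rangle=-\langle g,q\rangle=\tfrac12\|q\|^2 .$$
It follows that $\|q-\mu\|=1$, so $p+rq\in B(p+r\mu,r)\subset C$. By convexity,
$$x+trq=(1-t)s+t(p+rq)\in C\cap(x+U).$$
Using this point and then (5), we obtain
$$\Delta_U(x;g)\ \ge\ \frac{tr}2\|q\|^2\ =\ \frac{tr}2\|w\|^2\,\|\Pi_{U\cap H}\,e\|^2\ \ge\ 2\beta_Cr\,\|\Pi_{U\cap H}\,e\|^2\,\Delta(x;g).\qquad∎$$

### A.3 Proof of Proposition 2

Fix a hyperplane $H$. The subspace $V:=U\cap H$ has dimension $d-1$ almost surely. Its law is invariant under the orthogonal maps of $H$, since these extend to orthogonal maps of $\mathbb R^n$. So $\mathbb E\|\Pi_Ve\|^2$ has the same value for all unit vectors $e\in H$. Summing over the $n-1$ vectors of an orthonormal basis of $H$ gives $\mathbb E\operatorname{tr}\Pi_V=d-1$. Therefore
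$$\mathbb E\,\|\Pi_{U\cap H}\,e\|^2=m. \tag{6}$$
Now take expectations in (2). ∎

### A.4 Proof of Theorem 1

Let $\tau_k:=k+2/\beta_0$. Then $\alpha_k\beta_0=2/\tau_k$, and $\tau_k\ge2$ because $\beta_0\le1$. By (1) and the definition of $M$,
$$h_{k+1}\le h_k-\alpha_kG_k+M/\tau_k^2 . \tag{7}$$
By (3) and (1), $\mathbb E_kG_k\ge\beta_0h_k$. We have $h_0\le M/\tau_0$, and if $\mathbb Eh_k\le M/\tau_k$, then
$$\mathbb Eh_{k+1}\le\Big(1-\frac2{\tau_k}\Big)\frac M{\tau_k}+\frac M{\tau_k^2}=\frac{M(\tau_k-1)}{\tau_k^2}\le\frac M{\tau_k+1}.$$
The theorem follows by induction. ∎

## B Sharpness and comparison of constants

### B.1 Proof of Proposition 3

**Proof idea.** The ratio $\Gamma$ is the gap ratio of a unit ball, and on a ball (2) becomes an equality in the limit where the gradient aligns with the normal.

*Proof.* Write $\Pi:=\Pi_U$ and take $C=B(v,1)$. This set satisfies Assumption 1 with $r=1$ and $\beta_C=1/2$. Indeed, for $x,y\in C$,
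$$\|\lambda x+(1-\lambda)y-v\|\le\sqrt{1-\lambda(1-\lambda)\|x-y\|^2}\le1-\tfrac12\lambda(1-\lambda)\|x-y\|^2 .$$
The section $C\cap U$ is the ball in $U$ with center $\Pi v$ and radius $\|\Pi v\|$. Hence
$$\Gamma(U;u,v)=\frac{\Delta_U(0;u)}{\Delta(0;u)}\in[0,1],$$
and (3) with $\kappa=1$ gives $\mathbb E\Gamma\ge m$.

For the reverse bound, fix orthonormal vectors $a,e$ and let
$$u=a\cos\phi-e\sin\phi,\qquad v=a\cos\phi+e\sin\phi,$$
so that $1-\langle u,v\rangle=2\sin^2\phi$. Almost surely $\Pi a\ne0$, and $U$ is the orthogonal sum of $\mathbb R\,\Pi a$ and $V:=U\cap a^\perp$. The Gram determinant of $(\Pi a,\Pi e)$ is therefore $\|\Pi a\|^2\|\Pi_Ve\|^2$. That of $(\Pi u,\Pi v)$ is $(2\sin\phi\cos\phi)^2$ times as large. Thus, as $\phi\downarrow0$,
$$\Gamma(U;u,v)=\frac{2\cos^2\phi\;\|\Pi a\|^2\,\|\Pi_Ve\|^2}{\|\Pi u\|\,\|\Pi v\|+\langle\Pi u,\Pi v\rangle}\longrightarrow\|\Pi_Ve\|^2 .$$
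Bounded convergence and (6) give $\mathbb E\Gamma\to m$, which proves both claims. ∎

### B.2 The high-probability constants of [10]

The path-wise and short-step results of [10] are stated in terms of
$$\bar\beta=p_{\rm hp}\min\{\kappa,\,r/D\}\,\frac d{2n},\qquad p_{\rm hp}=\big[1-5C_{\rm JL}\exp(-c_{\rm JL}\varepsilon^2d)\big]_+,$$
and require $p_{\rm hp}>0$. Here $0<\varepsilon<1/8$, and the absolute constants satisfy, for all $n$ and unit $u$,
$$\mathbb P\big(\|\Pi_Uu\|^2<(1-\varepsilon)d/n\big)\le C_{\rm JL}\exp(-c_{\rm JL}\varepsilon^2d).$$
Letting $n\to\infty$ shows that the right-hand side is at least $\mathbb P(\chi_d^2<7d/8)$. For $d=1,2,3$ this probability is about $0.65$, $0.58$ and $0.55$, well above $1/5$. So $p_{\rm hp}>0$ forces $d\ge4$.

For $d\ge4$ we have $d/(2n)\le\frac23m$, and hence $\bar\beta\le\frac23\kappa m$. Theorem 2 therefore applies to the stepsize parameter $\beta_0=\bar\beta$ used in [10]. The linear rate of [10] is $\bar\beta\min\{\frac12,\frac{\beta_Cc_0}{8L}\sqrt{(1-\varepsilon)d/n}\}$, which is at most $\varrho$.

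## C Path-wise, short-step and stochastic guarantees

We use Ville's inequality [14]: if $(Z_k)$ is a nonnegative supermartingale with deterministic $Z_0$, then $\mathbb P(\sup_kZ_k>Z_0/\eta)\le\eta$.

### C.1 Proof of Theorem 2

**Proof idea.** As in [10], a martingale weighted by the stepsizes controls the random contraction factors. We apply it to normalized gaps instead of indicators of good events, so only (3) is needed.

*Proof.* Let $\theta_k:=\beta_0G_k/\mathbb E_kG_k$ if $\Delta(x_k;g_k)>0$, and $\theta_k:=\beta_0$ otherwise. By (3), $\theta_k\Delta(x_k;g_k)\le G_k\le\Delta(x_k;g_k)$. Hence
$$0\le\theta_k\le1,\qquad\mathbb E_k\theta_k=\beta_0,\qquad G_k\ge\theta_kh_k .$$
Put $S_k:=\sum_{j<k}\alpha_j(\theta_j-\beta_0)$ and $S^*:=\sup_k|S_k|$. We have $\mathbb E_k(\theta_k-\beta_0)^2\le\beta_0$, and $\exp(z)\le1+z+z^2$ for $|z|\le1$. So both processes $\exp(\pm S_k-\beta_0\sum_{j<k}\alpha_j^2)$ are supermartingales. Moreover,
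$$\beta_0\sum_{j\ge0}\alpha_j^2\le\frac4{\beta_0}\Big(\frac1{\tau_0^2}+\frac1{\tau_0}\Big)=\beta_0+2\le3 .$$
By Ville's inequality, $S^*\le3+\log(2/\eta)$ with probability at least $1-\eta$.

From (7) we get $h_{k+1}\le\exp(-\alpha_k\theta_k)h_k+M/\tau_k^2$. Also,
$$S_{k+1}-\alpha_k\theta_k=S_k-2/\tau_k,\qquad(\tau_{k+1}/\tau_k)^2\le\min\{\exp(2/\tau_k),\,9/4\}.$$
The quantity $Y_k:=\tau_k^2\exp(S_k)h_k$ therefore satisfies
$$Y_0\le M\tau_0,\qquad Y_{k+1}\le Y_k+\tfrac94M\exp(S^*).$$
Summing gives $Y_k\le\frac94M\exp(S^*)\tau_k$, and so $h_k\le\frac94M\exp(2S^*)/\tau_k$. Inserting the bound on $S^*$ proves the first claim. Letting $\eta\downarrow0$ proves the second. ∎

### C.2 Proof of Theorem 3

**Proof idea.** We run the classical argument for strongly convex sets [2, 9] inside the section, as [10] does. The decrease is a product of two dependent random factors, which we separate by Cauchy–Schwarz.

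*Proof.* Condition on the past, and take $H,e$ from Proposition 1 for $(x_k,g_k)$. Put $u:=g_k/\|g_k\|$, $b:=\beta_Cc_0/L$, and
$$\xi:=\|\Pi_{U_k\cap H}\,e\|^2,\qquad\varphi:=\min\{1,\ b\|\Pi_{U_k}u\|\},\qquad\psi:=\min\Big\{1,\ \tfrac b4\sqrt{d/n}\Big\}.$$
Lemma 1 with $W=U_k$, $v=g_k$, $p=s_k$ and $y=x_k$ gives $G_k\ge\beta_C\|\Pi_{U_k}g_k\|\,\|s_k-x_k\|^2$. Thus $\alpha_k\ge\varphi$ whenever $G_k>0$. The short step also satisfies $L\alpha_k\|s_k-x_k\|^2\le G_k$, so (1) and (2) yield
$$h_{k+1}\le h_k-\tfrac12\alpha_kG_k\le\big(1-\tfrac12\kappa\,\xi\varphi\big)h_k. \tag{8}$$

The squared length of the projection of a unit vector onto a uniform $j$-dimensional subspace of $\mathbb R^\ell$ has law $\operatorname{Beta}(\frac j2,\frac{\ell-j}2)$, and equals $1$ if $j=\ell$. Its second moment is $\frac{j(j+2)}{\ell(\ell+2)}$, and for $j\ge3$ its reciprocal has mean $\frac{\ell-2}{j-2}$. By the invariance noted in Appendix A.3, $U_k\cap H$ is uniform in $H$. Since $d\ge4$, we get
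$$\mathbb E_k\xi^2\le\frac{d+1}{d-1}\,m^2\le\frac53m^2,\qquad\mathbb E_k\varphi^{-2}\le1+\frac{2n}{b^2d}\le\frac9{8\psi^2}.$$
By (6) and two applications of Cauchy–Schwarz,
$$m^2\le\mathbb E_k[\xi\varphi]\;\mathbb E_k[\xi/\varphi]\le\mathbb E_k[\xi\varphi]\sqrt{\mathbb E_k\xi^2\;\mathbb E_k\varphi^{-2}}\le\frac{3m}{2\psi}\,\mathbb E_k[\xi\varphi].$$
So $\mathbb E_k[\xi\varphi]\ge\frac23m\psi$, and (8) gives $\mathbb E_kh_{k+1}\le(1-\varrho)h_k$.

Hence $h_k/(1-\varrho)^k$ is a nonnegative supermartingale. Taking expectations proves the first claim, and Ville's inequality proves the second. In particular this supermartingale is almost surely bounded, which gives the third. ∎

### C.3 Proof of Theorem 4

Following [10], we apply (3) to $\widehat g_k$, which is independent of $U_k$. The estimator is unbiased, and $\mathbb E_k\|\widehat g_k-g_k\|\le\sigma/\sqrt{b_k}\le\sigma\sqrt A/\tau_k$. Inequality (7) still holds with $G_k:=\langle g_k,x_k-s_k\rangle$, and
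$$\begin{aligned}\mathbb E_kG_k&\ge\mathbb E_k\Delta_{U_k}(x_k;\widehat g_k)-D\,\mathbb E_k\|\widehat g_k-g_k\|\\&\ge\beta_0\,\mathbb E_k\langle\widehat g_k,x_k-x^*\rangle-\frac{D\sigma\sqrt A}{\tau_k}\ \ge\ \beta_0h_k-\frac{D\sigma\sqrt A}{\tau_k}.\end{aligned}$$
Substituting into (7) gives
$$\mathbb E_kh_{k+1}\le\Big(1-\frac2{\tau_k}\Big)h_k+\frac{M+2D\sigma\sqrt A/\beta_0}{\tau_k^2},$$
and the induction of Appendix A.4 applies. ∎
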